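\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\toff}{t_{\mathrm{off}}}
\newcommand{\ton}{t_{\mathrm{on}}}
\newcommand{\start}{\mathrm{start}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\si}{s_{\mathrm{init}}}
\newcommand{\sg}{s_{\mathrm{goal}}}
\newcommand{\cls}{\mathcal{Z}}

\begin{document}

\title{The Offline--Online Trade-off of Generic Planners in Hierarchical Finite State Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far offline work can accelerate optimal planning in a hierarchical finite state machine (HFSM). For a tree of $N$ machines of depth $d$, each with $b$ states and $\sigma$ inputs, Stefansson and Johansson give bounds of about $Nb\sigma$ operations offline and $db\sigma$ per query. We prove matching unconditional lower bounds for generic planners. These see the costs only by comparing sums of them, and must be correct for every totally ordered, monotone way of adding non-negative costs. For $18\le\sigma\le b$ and $12\le d\le N\le b^{d/2}$, such a planner needs $\Omega(db\sigma)$ comparisons per query unless it makes $\Omega(Nb\sigma^2)$ offline, even if it is randomised. This is one step of a staircase with heights $Nb\sigma$, $db\sigma$, $b\sigma$, $\sigma^2$, $\sigma$ and $0$. When $b$ is a fixed integer power of $\sigma$, we determine the position and height of every step up to constant factors, apart from an inverse-Ackermann factor in two heights. We also consider unrestricted algorithms on HFSMs that share identical machines. Under the Strong Exponential Time Hypothesis, no polynomial offline step gives query time $O((d\sigma)^{1-\varepsilon})$ there, even for three-state machines with unit costs.
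\end{abstract}

\section{Introduction}

\subsection{Motivation}
A large control system is typically modelled once and then asked for many plans. It therefore pays to move work from the individual queries to an offline step, and a designer needs to know how much online time a given offline budget can save.

Stefansson and Johansson \cite{sj22} proposed such a division for hierarchical finite state machines (HFSMs). Offline, they compute the cheapest way to exit each machine with each input. Online, they search only the machines above the initial state and the goal. Suppose that there are $N$ machines, each with $b$ states and $\sigma\le b$ inputs, nested to depth $d$. Up to logarithms, their offline bound is the size $n=Nb\sigma$ of the model and their online bound is $db\sigma$.

The online step thus still pays for an entire machine at every level. In later experiments \cite{sj25}, Contraction Hierarchies answered queries faster, but only after far longer preprocessing. This raises the question of whether a moderately larger offline step can give a moderately faster online step. For planners that treat costs as Dijkstra's algorithm does, we show that the worst-case gains come only in a few jumps.

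\subsection{Contribution}
We study \emph{generic} planners. They may compare arbitrary sums of transition costs, adaptively and at random, but must be correct for any totally ordered, monotone addition of non-negative costs. The algorithm of \cite{sj22} is of this kind. We obtain three results.

Firstly, we prove five unconditional lower bounds for generic planners, assuming $18\le\sigma\le b$ and $12\le d\le N\le b^{d/2}$ (Theorem~\ref{th:lower}). In particular, the online bound $db\sigma$ cannot be improved by more than a constant factor until the offline work has grown by a factor of order $\sigma$. All five bounds follow from one combinatorial criterion (Proposition~\ref{pr:private}).

Secondly, we give planners for the corners of these bounds (Theorem~\ref{th:upper}). If $b$ is a fixed integer power of $\sigma$, the whole trade-off is then determined up to constants, apart from an inverse-Ackermann factor on two of its six steps (Table~\ref{tab}).

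Thirdly, we drop the restriction on the planner for HFSMs in which identical machines are stored once. Under the Strong Exponential Time Hypothesis (SETH), no polynomial offline step yields online time $O((d\sigma)^{1-\varepsilon})$, even with three states per machine and unit costs (Theorem~\ref{th:seth}).

\subsection{Related Work}
HFSMs go back to Harel \cite{harel}. We use the formalism of \cite{biggar} with the costs added in \cite{sj22}. The algorithm of \cite{sj22} has since been extended to modifications \cite{sj23} and to identical machines \cite{sj25}. These works give upper bounds, as does the work on distance queries in graphs of small treewidth \cite{cz} and in weighted recursive state machines \cite{ckmp}. Our planners use ideas from this literature: the exit costs of \cite{sj22}, matrix products along the hierarchy as in \cite{cz,ckmp}, and precomputed products along tree paths \cite{as,chazelle}. Their role is to show that the lower bounds are tight.

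Kerr \cite{kerr} proved a cubic lower bound for non-adaptive $(\min,+)$ computations of matrix products. Closest to our method is the work of Karger, Koller and Phillips \cite{kkp}, continued in \cite{hsb}. They bound algorithms that compare lengths of paths, and we borrow their idea of making one unexamined path optimal. Their model requires correctness only for real costs, whereas ours allows comparisons between arbitrary sums. Our bound (iv) is the analogue of their all-pairs bound. Bounds (ii), (iii) and (v) instead show that a small set of queries, each of which must examine many arcs, cannot share its work.

Flagged costs, our main tool, are a special case of the widest-shortest path costs used in routing \cite{sobrinho}. The dyadic intervals in (iii) are familiar from range queries in semigroups \cite{yao,as}, and the graph in (v) resembles the clique-to-cycle reduction of \cite{lvw}. Theorem~\ref{th:seth} uses Orthogonal Vectors \cite{williams} and absorbs the offline time by splitting the instance, as in \cite{emt}.

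\subsection{Outline}
Section~\ref{s:pf} sets up the model. Section~\ref{s:main} states the trade-off and describes the constructions behind it. Section~\ref{s:id} treats identical machines, and Section~\ref{s:con} discusses what remains open. The proofs are collected in the Appendix.

\section{Problem Formulation}\label{s:pf}

\subsection{Hierarchical Finite State Machines}
A Mealy machine $M=(Q,\Sigma,\Lambda,\delta,\gamma,s)$ has a finite state set $Q=Q(M)$, a finite input set $\Sigma$, a partial transition function $\delta:Q\times\Sigma\rightharpoonup Q$ and a start state $s=s(M)$. A pair $(q,x)$ on which $\delta$ is defined is a \emph{transition}, with cost $\gamma(q,x)\in\Lambda$.

\begin{definition}[Hierarchical Mealy machine \cite{sj22}]
A hierarchical Mealy machine (HiMM) $Z$ is a rooted tree of Mealy machines with disjoint state sets and a common input set. The children of a machine \emph{refine} distinct states of it. The states of the machines are the \emph{nodes} of $Z$, and the unrefined nodes are the \emph{states} of $Z$. The \emph{depth} is the largest number of machines on a downward path.
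\end{definition}

A state \emph{lies in} a node $q$ if it equals $q$ or belongs to a machine below $q$. Put $\start(q)=q$ if $q$ is unrefined, and $\start(q)=\start(s(M))$ if $M$ refines $q$.

An input $x$ is first \emph{offered} to the current state. Suppose it is offered to $q\in Q(M)$. If $\delta(q,x)$ is defined, then $Z$ pays $\gamma(q,x)$ and moves to $\start(\delta(q,x))$. Otherwise $x$ is offered to the node that $M$ refines, or $Z$ stops if $M$ is the root.

A \emph{trajectory} is a sequence of consecutive moves, and its cost is the sum of the payments. A \emph{query} is a pair $(\si,\sg)$ of distinct states. A \emph{plan} for it is an input sequence that leads from $\si$ to $\sg$. The query is \emph{feasible} if it has a plan, and a plan of least cost is \emph{optimal}.

\subsection{Generic Planners}
A \emph{cost structure} is a totally ordered commutative monoid $(\Lambda,+,0,\le)$ in which $0$ is the least element and $a\le a'$ implies $a+a''\le a'+a''$. The non-negative reals are one example. Another is the set $\mathbb{R}^+\times\{0,1\}$ of \emph{flagged costs}, ordered lexicographically, with
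\[
(a,f)+(a',f')=(a+a',\max\{f,f'\}).
\]
Here one minimises the ordinary cost and, among the cheapest plans, prefers one that avoids all flagged transitions.

\begin{definition}[Generic planner]
A planner consists of an offline and an online algorithm, both possibly randomised. The offline algorithm receives $Z$ without its costs. The online algorithm receives $Z$ without its costs, the offline memory and a query. Both learn about the costs only through \emph{comparisons}: they name two finite multisets of transitions and are told whether the first total cost is smaller than, equal to or larger than the second. The planner is \emph{generic} if, for every cost structure, all costs in it and every feasible query, it returns an optimal plan with probability at least $2/3$.
\end{definition}

Dijkstra's algorithm is correct in every cost structure \cite{sobrinho}. So is the algorithm of \cite{sj22}, since replacing a piece of a trajectory by an optimal piece never raises the total cost.

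\subsection{Problem Statement}
Let $\cls$ be the class of HiMMs with at most $N$ machines, depth at most $d$, at most $b$ states per machine and at most $\sigma$ inputs. Except in Section~\ref{s:id}, we write $n=Nb\sigma$ and assume
\begin{equation}\label{eq:range}
18\le\sigma\le b,\qquad 12\le d\le N\le b^{d/2}.
\end{equation}
A \emph{$(\toff,\ton)$-planner} is a generic planner for $\cls$ that makes at most $\toff$ comparisons offline and at most $\ton$ per query. Memory and all other computation are free. The problem is to find the least possible $\ton$ for each $\toff$.

\section{Limits of Hierarchical Planning}\label{s:main}

\subsection{Overview}
Our main result is the following.

\begin{theorem}[Lower bounds]\label{th:lower}
There is an absolute constant $c_0>0$ such that, under \eqref{eq:range}, every $(\toff,\ton)$-planner satisfies:
\begin{enumerate}[(i)]
\item If $\toff\le c_0n$, then $\ton\ge c_0Nb\sigma$.
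\item If $\toff\le c_0n\sigma$, then $\ton\ge c_0db\sigma$.
\item If $\toff\le c_0n\sigma\log d$, then $\ton\ge c_0\sigma^2$.
\item If $\toff\le c_0nbd$, then $\ton\ge c_0\sigma$.
\item Let $2\le a\le\sigma$ and $\kappa\ge1$ be integers with $(2\kappa+2)a^\kappa\le b$. If $\toff\le c_0Na^{2\kappa+1}$, then $\ton\ge c_0a^{\kappa+1}$.
\end{enumerate}
The same holds if the planner is required to be correct for flagged costs only.
\end{theorem}

Let $\alpha$ be the inverse Ackermann function and let $\mu=1+(\log_2b)/\sigma$.

\begin{theorem}[Upper bounds]\label{th:upper}
Under \eqref{eq:range}, there are deterministic generic planners whose numbers of additions and comparisons, offline and online, are $O(\mu)$ times:
\begin{enumerate}[(a)]
\item $(0,\ Nb\sigma)$;
\item $(n,\ db\sigma)$;
\item $(n\sigma,\ b\sigma+\sigma^2\alpha(N))$;
\item $(nb,\ \sigma^2\alpha(N))$;
\item $(n(b+\sigma\log d),\ \sigma)$;
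\item $(nbd,\ 0)$.
\end{enumerate}
\end{theorem}

As in \cite{sj22}, the plan is written out by expanding stored trajectories, which takes no operations on costs.

\begin{corollary}\label{cor}
Assume \eqref{eq:range}. If $b\le2^\sigma$, then all rows of Table~\ref{tab} other than the third hold with absolute constants. If $b=\sigma^\kappa$ for a positive integer $\kappa$, then all rows hold with constants that depend only on $\kappa$.
\end{corollary}

\begin{table}[t]
\caption{The least online cost of a generic planner}\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Offline budget $\toff/n$ & Least $\ton$\\
\hline
$0$ to $1$ & $\Theta(Nb\sigma)$\\
$1$ to $\sigma$ & $\Theta(db\sigma)$\\
$\sigma$ to $b$ & $\Omega(b\sigma)$ and $O(b\sigma+\sigma^2\alpha(N))$\\
$b$ to $\sigma\log d$ & $\Omega(\sigma^2)$ and $O(\sigma^2\alpha(N))$\\
$b+\sigma\log d$ to $bd$ & $\Theta(\sigma)$\\
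$bd$ to $\infty$ & $0$\\
\hline
\end{tabular}
\end{table}

In the table, ``$A$ to $B$'' means $C_1A\le\toff/n\le c_1B$ for a large constant $C_1$ and a small constant $c_1$. Some ranges may be empty. For instance, the second is empty for small alphabets, where (c) removes the factor $d$ at a constant-factor increase of the offline work.

\begin{remark}
Up to logarithms, the bounds of \cite{sj22} are the pair (b), at the left end of the second step. The proof of \cite[Proposition 5]{sj22} also derives an online term of order $db\sigma^2$, which is missing from its final expression. Our planner (b) avoids this term.
\end{remark}

\begin{remark}[The restriction is necessary]
Let $b=\sigma$. The offline step of (c) then reduces to $O(N)$ all-pairs computations and $(\min,+)$ products of dimension $O(\sigma)$. For real costs, each needs only $O(\sigma^{5/2})$ comparisons \cite{fredman}. If $N$ and the costs are integers bounded by a polynomial in $\sigma$, each even takes truly subcubic time \cite{avw}. Hence (ii) fails for unrestricted algorithms. These methods rely on subtraction, which flagged costs do not admit.
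\end{remark}

\subsection{Lower Bounds: Theory}
The hard systems have many tied plans, any one of which could be the only unflagged one. The planner must rule out most of them, and we arrange that one comparison rules out at most two.

Let $H$ be a directed acyclic graph with a non-negative integer \emph{toll} on each arc. A path is \emph{ambiguous} if $H$ has a different path with the same ends and the same total toll.

\begin{definition}[Private family]
A $(J,K)$-family in $H$ consists of $J$ distinct pairs of vertices and, for each pair, $K\ge2$ paths of least toll between them. These paths are the \emph{candidates}. The family is \emph{private} if each ambiguous subpath of a candidate is contained in no other candidate, of the same pair or of another.
\end{definition}

We say that $Z$ \emph{realises} $H$ if three conditions hold. The vertices of $H$ are states of $Z$. Each arc $(u,v)$ is assigned an input that moves $Z$ from $u$ to $v$, and different arcs use different transitions. Every input $x$ not assigned to an arc leaving a vertex $u$ is a self-loop, $\delta(u,x)=u$.

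\begin{proposition}\label{pr:private}
If some $Z\in\cls$ realises a graph with a private $(J,K)$-family, then every $(\toff,\ton)$-planner satisfies
\[
\toff+J\,\ton\ge JK/12 .
\]
\end{proposition}

An HiMM can carry a long, narrow graph upwards through its hierarchy, because the input with which a machine is exited can name a vertex. Put
\[
k=\lfloor\sigma/9\rfloor\ge2,\qquad m=\lfloor d/2\rfloor\lfloor b/\sigma\rfloor\ge6 .
\]
A graph is \emph{narrow} if its vertices form layers $0,\dots,m$ of size at most $4k$, every arc goes from one layer to the next, and there are no parallel arcs.

\begin{proposition}\label{pr:narrow}
If a narrow graph has a private $(J,K)$-family, then some $Z\in\cls$ realises a graph with a private $(J\lfloor N/d\rfloor,K)$-family.
\end{proposition}

\subsection{Lower Bounds: Constructions}
We give one construction for each part of Theorem~\ref{th:lower}. Tolls are zero unless stated, and the candidates of a query are all its paths of least toll. A \emph{lane} is a path through all layers of a narrow graph. Different lanes are disjoint.

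\subsubsection*{(i) One query through every machine}
Let $g=\lfloor b/3\rfloor$. Since $N\le b^{d/2}\le g^{d-1}$, there is a tree of $N$ machines of depth at most $d$, each with at most $g$ children. Each machine has two paths of states, $l_1\to\dots\to l_g$ and $r_1\to\dots\to r_g$, and starts in $l_1$. Every $l_t$ has $k$ \emph{crossing} transitions, to $r_1,\dots,r_k$. The $t$-th child refines a further node $q_t$, with transitions $l_t\to q_t$ and $\delta(q_t,x_0)=r_t$ for a fixed input $x_0$. Except in the root, $\delta(r_g,x_0)$ is undefined. All remaining inputs at unrefined nodes are self-loops. The only query goes from $l_1$ to $r_g$ in the root.

\subsubsection*{(ii) A dense block at every layer}
Take $k$ left lanes and $k$ right lanes. For $0\le t\le m-3$, add a set $I_t$ of $k$ vertices to layer $t+1$ and a set $I'_t$ of $k$ vertices to layer $t+2$. Add all arcs from the left lanes at layer $t$ to $I_t$, from $I_t$ to $I'_t$, and from $I'_t$ to the right lanes at layer $t+3$. For $1\le i\le k$, query $i$ goes from the beginning of left lane $i$ to the end of right lane $i$.

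\subsubsection*{(iii) Crossings at all scales}
Take $k$ left lanes and $k$ right lanes, and let $\ell=\lfloor\log_2(m-1)\rfloor$. Each \emph{position} $1\le t<2^\ell$ has three parts:
\begin{itemize}
\item $k$ sources in layer $t-1$, with arcs to all left lanes;
\item $k^2$ crossing arcs, from the left lanes at layer $t$ to the right lanes at layer $t+1$;
\item $k$ sinks in layer $t+2$, with arcs from all right lanes.
\end{itemize}
The crossing arcs have toll $\ell-\nu(t)$, where $2^{\nu(t)}$ is the largest power of two dividing $t$. For $0\le r<2^{\nu(t)}$ and $1\le i\le k$, query $(t,r,i)$ goes from source $i$ of position $t-r$ to sink $i$ of position $t+r$.

\subsubsection*{(iv) All pairs}
Take $k$ lanes and let $m'=\lfloor m/2\rfloor$. Each of the layers $0,\dots,m'-1$ gets $k$ sources with arcs to all lanes. Each of the layers $m'+1,\dots,2m'$ gets $k$ sinks with arcs from all lanes. Every source--sink pair is a query.

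\subsubsection*{(v) Queries within one machine}
Take $2\kappa+2$ layers, each a copy of $\{1,\dots,a\}^\kappa$. Input $x\le a$ leads from $w_1\dots w_\kappa$ to $w_2\dots w_\kappa x$ in the next layer. All remaining inputs are self-loops. This is one machine with at most $b$ states. For each word $w$, query $w$ goes from $w$ in the first layer to $w$ in the last.

\begin{proposition}\label{pr:five}
The five families are private. Their parameters $(J,K)$ are, in order,
\begin{gather*}
(1,\,Ngk),\quad (k,\,(m-2)k^2),\quad (k\ell2^{\ell-1},\,k^2),\\
((m'k)^2,\,k),\quad (a^\kappa,\,a^{\kappa+1}).
\end{gather*}
\end{proposition}

\subsection{Matching Planners}
We adjoin $\infty$ to $\Lambda$ and take all products of vectors and matrices in the $(\min,+)$ sense.

Let the state $v$ lie in the node $q$. Let $e_{v,q}(x)$ be the least cost of a possibly empty trajectory from $v$ that uses only transitions of machines below $q$ and ends where $x$ would be offered to $q$. Thus $e_{v,v}$ is the all-zero row vector $\mathbf{0}$. The exit costs of \cite{sj22} are $c^q_x=e_{\start(q),q}(x)$.

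Following \cite{sj22}, let $\hat M$ be the graph on $Q(M)\cup\{E_x\}_{x\in\Sigma}$ with one arc for each pair $(q,x)$. If $\delta(q,x)$ is defined, the arc leads from $q$ to $\delta(q,x)$ at cost $c^q_x+\gamma(q,x)$. Otherwise it leads from $q$ to $E_x$ at cost $c^q_x$. Write $\dist_M$ for distances in $\hat M$. For $q\in Q(M)$, a vertex $z$ of $\hat M$ and an input $y$, put
\[
R_{q,z}(y)=
\begin{cases}
\gamma(q,y)+\dist_M(\delta(q,y),z), & \delta(q,y)\text{ defined},\\
\dist_M(E_y,z), & \text{otherwise}.
\end{cases}
\]
Define the matrix $A_q(y,x)=R_{q,E_x}(y)$ and the cost $h(q)=\dist_M(s(M),q)$.

A move \emph{enters} $r\in Q(M)$ if its transition belongs to $M$ or to a machine above $M$, and it leads to a state in $r$. That state is necessarily $\start(r)$. For $q,r\in Q(M)$, let $\rho_{q,r}(y)$ be the least cost of a trajectory whose first input is $y$ and is offered to $q$, and whose last move enters $r$. We regard $R_{q,r}$ and $\rho_{q,r}$ as column vectors.

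\begin{proposition}\label{pr:rec}
Let $M$ refine the node $p$, let $q,r\in Q(M)$, and let $v$ lie in $q$. Then $c^p_x=\dist_M(s(M),E_x)$ and
\begin{align}
e_{v,p}&=e_{v,q}A_q,\label{eq:up}\\
\rho_{q,r}&=\min\{R_{q,r},\ A_q\rho_{p,p}+h(r)\}.\label{eq:ret}
\end{align}
In the root, $\rho_{q,r}=R_{q,r}$. If $\si$ and $\sg$ lie in distinct nodes $q$ and $r$ of one machine, then the optimal cost is
\begin{equation}\label{eq:opt}
e_{\si,q}\,\rho_{q,r}+\sum\nolimits_{r'}h(r'),
\end{equation}
where $r'$ runs over the nodes strictly below $r$ in which $\sg$ lies.
\end{proposition}

The six planners of Theorem~\ref{th:upper} differ in how much of \eqref{eq:up}--\eqref{eq:opt} they evaluate offline.

\section{Case Study: Identical Machines}\label{s:id}
In an HiMM \emph{with identical machines} \cite{sj25}, one stored machine may refine several nodes. The tree becomes a rooted acyclic graph, and a state is specified by its path of nodes from the root. The recursive system in \cite[Case Study 1]{sj22}, built from a three-state machine, can be stored in this way. A query now carries much more information, and we use this to bound arbitrary algorithms.

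\subsection{Setup}
Take $g$ groups of vectors in $\{0,1\}^D$, each numbered $1,\dots,\sigma-2$, and let $\Sigma=\{1,\dots,\sigma-2\}\cup\{\mathrm{skip},\mathrm{ok}\}$. We use three kinds of unrefined nodes, whose only transitions are self-loops. An \emph{open} state loops on $\mathrm{ok}$, a \emph{done} state loops on every input except $\mathrm{ok}$, and a \emph{trap} loops on every input.

The lowest machine consists of one open state. For each group in turn, we stack $D+1$ machines on top of those already built.
\begin{itemize}
\item For $1\le i\le D$, test machine $i$ has a trap and two nodes $q_0,q_1$, both refined by the previous machine. Input $x$ leads from $q_1$ to the trap if vector $x$ of the group has a one in coordinate $i$. The nodes $q_0,q_1$ have no other transitions.
\item The collecting machine has an open state, a done state and a node $q$ refined by the previous machine. From $q$, input $\mathrm{skip}$ leads to the open state and every other input leads to the done state.
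\end{itemize}
All costs are one, and the start states are arbitrary. A vector $y\in\{0,1\}^D$ defines a query. Its initial state is the lowest open state, reached through $q_{y_i}$ in test machine $i$ of every group. Its goal is the done state of the last collecting machine.

\subsection{Result}
This query is feasible exactly when some stored vector is orthogonal to $y$, which leads to the following bound.

\begin{theorem}\label{th:seth}
Assume SETH, and fix $\varepsilon>0$ and a rational $\beta>0$. Consider HiMMs with identical machines, unit costs, at most three states per machine, $\sigma$ inputs and depth $d=\lceil\sigma^\beta\rceil$. No deterministic word-RAM algorithm with polynomial offline time decides the feasibility of a query in time $O((d\sigma)^{1-\varepsilon})$.
\end{theorem}

The exponent is tight. Planner (b) works online only along the paths to $\si$ and $\sg$, so it also applies to identical machines. With breadth-first search in place of Dijkstra's algorithm, it decides feasibility for three-state machines in time $O(d\sigma)$.

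\section{Conclusion}\label{s:con}
For generic planners in the range \eqref{eq:range}, the bounds of the exit-cost method are optimal up to logarithms. An offline step much smaller than $n$ leaves $\Omega(n)$ work to the query, and a larger one gives no asymptotic gain until it reaches order $n\sigma$. When $b$ is a fixed integer power of $\sigma$, the remaining gains also come in jumps, up to a factor $\alpha(N)$.

We have not closed that factor, nor located the end of the third step for general $b$. The case of far fewer states than inputs also remains open for trees of machines, as does the exact trade-off for algorithms that may subtract costs.

\begin{thebibliography}{99}
\bibitem{avw} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{as} N.~Alon and B.~Schieber. Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University, 1987.
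\bibitem{biggar} O.~Biggar, M.~Zamani, and I.~Shames. Modular decomposition of hierarchical finite state machines. arXiv:2111.04902, 2021.
\bibitem{ckmp} K.~Chatterjee, B.~Kragl, S.~Mishra, and A.~Pavlogiannis. Faster algorithms for weighted recursive state machines. arXiv:1701.04914, 2017.
\bibitem{cz} S.~Chaudhuri and C.~D. Zaroliagis. Shortest paths in digraphs of small treewidth. Part I: Sequential algorithms. \emph{Algorithmica}, 27:212--226, 2000.
\bibitem{chazelle} B.~Chazelle. Computing on a free tree via complexity-preserving mappings. \emph{Algorithmica}, 2:337--361, 1987.
\bibitem{emt} M.~Equi, V.~M\"akinen, and A.~I. Tomescu. Graphs cannot be indexed in polynomial time for sub-quadratic time string matching, unless SETH fails. arXiv:2002.00629, 2020.
\bibitem{fredman} M.~L. Fredman. New bounds on the complexity of the shortest path problem. \emph{SIAM J. Comput.}, 5(1):83--89, 1976.
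\bibitem{ft} M.~L. Fredman and R.~E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. \emph{J. ACM}, 34(3):596--615, 1987.
\bibitem{harel} D.~Harel. Statecharts: A visual formalism for complex systems. \emph{Sci. Comput. Program.}, 8(3):231--274, 1987.
\bibitem{hsb} J.~Hershberger, S.~Suri, and A.~Bhosle. On the difficulty of some shortest path problems. \emph{ACM Trans. Algorithms}, 3(1), 2007.
\bibitem{kkp} D.~R. Karger, D.~Koller, and S.~J. Phillips. Finding the hidden path: Time bounds for all-pairs shortest paths. \emph{SIAM J. Comput.}, 22(6):1199--1217, 1993.
\bibitem{kerr} L.~R. Kerr. \emph{The Effect of Algebraic Structure on the Computational Complexity of Matrix Multiplication}. PhD thesis, Cornell University, 1970.
\bibitem{lvw} A.~Lincoln, V.~Vassilevska Williams, and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. In \emph{SODA}, 2018.
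\bibitem{sobrinho} J.~L. Sobrinho. Algebra and algorithms for QoS path computation and hop-by-hop routing in the Internet. \emph{IEEE/ACM Trans. Netw.}, 10(4):541--550, 2002.
\bibitem{sj22} E.~Stefansson and K.~H. Johansson. Hierarchical finite state machines for efficient optimal planning in large-scale systems. arXiv:2212.03724, 2022.
\bibitem{sj23} E.~Stefansson and K.~H. Johansson. Efficient and reconfigurable optimal planning in large-scale systems using hierarchical finite state machines. arXiv:2303.16567, 2023.
\bibitem{sj25} E.~Stefansson and K.~H. Johansson. Efficient planning in large-scale systems using hierarchical finite state machines. arXiv:2501.08918, 2025.
\bibitem{williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.}, 348:357--365, 2005.
\bibitem{yao} A.~C. Yao. Space-time tradeoff for answering range queries. In \emph{STOC}, 1982.
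\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{pr:private}}
\begin{proof}
Let $Z$ realise $H$, and identify arcs with their transitions. Choose reals $\varphi(v)$ that increase along the arcs of $H$, and a real $\theta>0$, such that $1$, $\theta$ and all $\varphi(v)$ are linearly independent over $\mathbb{Q}$. Give an arc $(u,v)$ the real cost
\[
\varphi(v)-\varphi(u)+\mathrm{toll}(u,v)>0,
\]
and give every other transition the real cost $\theta$.

In the instance $Z_0$, all flags are $1$. For a candidate $\pi$, the instance $Z_\pi$ has flag $0$ on the arcs of $\pi$ and flag $1$ elsewhere. A plan for the query of $\pi$ is a path of $H$ with self-loops inserted, so its real cost is at least that of $\pi$. Every plan other than $\pi$ uses a transition outside $\pi$. Hence $\pi$ is the unique optimal plan in $Z_\pi$.

Call a multiset a \emph{witness} for $\pi$ if it contains only arcs of $\pi$ and includes all arcs of some ambiguous subpath of $\pi$. By privacy, a multiset is a witness for at most one candidate.

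\emph{Claim: if a comparison has different outcomes in $Z_0$ and $Z_\pi$, then one of its two multisets is a witness for $\pi$.}

The two multisets must have equal real cost. They are not both empty, so both are nonempty, and the outcome in $Z_0$ is equality. Therefore exactly one of them, say $Y$, contains only arcs of $\pi$. Call the other $Y'$. The \emph{balance} of a multiset of arcs at a vertex is its in-degree minus its out-degree. By linear independence, $Y'$ contains only arcs of $H$, and it has the same toll and the same balances as $Y$.

As $H$ is acyclic, $Y'$ decomposes into paths from vertices of negative balance to vertices of positive balance. These vertices lie on $\pi$. Cut the paths at every vertex of $\pi$. Each resulting piece joins two vertices of $\pi$, in the order of $\pi$ by acyclicity. Replace each piece by the subpath of $\pi$ with the same ends. The result is a multiset of arcs of $\pi$ with the same balances as $Y$. On a path, the balances determine all multiplicities, so the result is $Y$.

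Since $\pi$ has least toll, no piece has a smaller toll than its replacement. The totals agree, so every piece has exactly the toll of its replacement. Some piece contains an arc outside $\pi$. Its replacement is an ambiguous subpath contained in $Y$, which proves the claim.

Now run the offline algorithm once on $Z_0$, and run each of the $J$ queries from the resulting memory. Say that $\pi$ is \emph{examined} if a witness for it occurs in one of the comparisons. At most $2(\toff+J\ton)$ candidates are examined, and at most $J$ are returned.

Suppose that $\pi$ is not examined. By the claim and induction on the comparisons, the planner with the same random choices behaves identically on $Z_\pi$, both offline and on the query of $\pi$. On $Z_\pi$ it returns $\pi$ with probability at least $2/3$. Hence, on $Z_0$, the candidate $\pi$ is examined or returned with probability at least $2/3$. Summing over the candidates gives
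\[
2(\toff+J\ton)+J\ge\tfrac23JK .
\]
Since $J\le JK/2$, the proposition follows.
\end{proof}

\subsection{Proof of Proposition \ref{pr:narrow}}
We first record how to \emph{join} $j\le N$ HiMMs. Take a rooted tree with $j$ leaves and height at most $\lceil\log_bj\rceil\le\lceil d/2\rceil$, whose inner vertices have between $2$ and $b$ children. Put the given HiMMs at the leaves, and put machines without transitions, all of whose nodes are refined, at the inner vertices. This adds fewer than $j$ machines and at most $\lceil d/2\rceil$ to the depth.

\begin{proof}
Let $G$ be the narrow graph and let $g=\lfloor b/\sigma\rfloor$. Give each vertex $v$ an input $x_v$, with distinct inputs within each layer. For $1\le i\le\lfloor d/2\rfloor$, the machine $M_i$ has its own copy of the layers $(i-1)g,\dots,ig$. For $i\ge2$ it also has a node $q_i$ refined by $M_{i-1}$. This makes at most $4k(g+1)+1\le9kg\le b$ nodes.

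For each arc $(u,v)$ within these layers, put $\delta(u,x_v)=v$. For $i<\lfloor d/2\rfloor$ and $v$ in layer $ig$, leave $\delta(v,x_v)$ undefined in $M_i$, and let $\delta(q_{i+1},x_v)$ be the copy of $v$ in $M_{i+1}$. All remaining inputs at unrefined nodes are self-loops. No transition leads to a refined node, so the start states do not matter.

This chain realises the graph $H$ obtained from $G$ by splitting each vertex of a shared layer into two, joined by an arc of toll zero. If an end of a query is split, use either copy. A path of $H$ is determined by its ends and its arcs from $G$. Contracting the new arcs therefore maps ambiguous paths to ambiguous paths. It also preserves containment and maps candidates bijectively to candidates, so the family remains private.

Finally, join $\lfloor N/d\rfloor$ copies of the chain. The result has at most $\lfloor N/d\rfloor(\lfloor d/2\rfloor+1)\le N$ machines and depth at most $d$. It realises the disjoint union of the copies of $H$.
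\end{proof}

\subsection{Proof of Proposition \ref{pr:five}}
\begin{proof}
(i) The $l$-states of all machines form a tree directed away from the initial state, and the $r$-states form a tree directed towards the goal. Each of the $Ngk$ crossing arcs therefore lies on exactly one candidate, and each candidate has one crossing arc. A subpath within one of the two trees is unambiguous. Hence an ambiguous subpath contains the crossing arc, which identifies the candidate.

(ii) Query $i$ has one candidate for each of the $(m-2)k^2$ middle arcs $(u,v)\in I_t\times I'_t$. A subpath before the middle arc is unambiguous, since the left lanes cannot be entered from elsewhere and $u$ is entered only from them. Symmetrically, so is a subpath after it. The middle arc alone is unambiguous because the graph is layered. Thus an ambiguous subpath contains the middle arc and an adjacent arc. The adjacent arc touches a lane with number $i$, so the two arcs identify the candidate.

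(iii) Every path of query $(t,r,i)$ uses exactly one crossing arc, at a position in $[t-r,t+r]$. On this interval, $t$ is the unique maximiser of $\nu$. The candidates are therefore the $k^2$ paths that cross at $t$.

A subpath without the crossing arc is unambiguous. So is a subpath from a left lane to a right lane, since any alternative crosses at another position of the interval and pays more. Hence an ambiguous subpath contains the crossing arc together with the source or the sink. The crossing arc identifies $t$ and both lanes, and either end then identifies $r$ and $i$.

For each $0\le j<\ell$, there are $2^{\ell-1-j}$ positions with $\nu(t)=j$, each with $k2^j$ queries. This gives $J=k\ell2^{\ell-1}$.

(iv) Each of the $(m'k)^2$ queries has one path for each lane. A proper subpath begins or ends on a lane and is unambiguous. A whole candidate is contained in no other.

(v) The paths from the first layer to the last correspond to the words of length $3\kappa+1$. The candidates of query $w$ are the $a^{\kappa+1}$ words $wyw$ with $|y|=\kappa+1$. A subpath with $j$ arcs corresponds to $\kappa+j$ consecutive letters, and its ends specify the first $\kappa$ and the last $\kappa$ of them. It is therefore unambiguous if $j\le\kappa$. Otherwise it specifies at least $2\kappa+1$ consecutive letters at known positions. These determine $wyw$, which has period $2\kappa+1$.
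\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
\begin{proof}
Construction (i) already belongs to $\cls$. The graphs (ii)--(iv) are narrow, and we apply Proposition~\ref{pr:narrow} to them. For (v), we join $\lfloor N/2\rfloor$ copies of the machine, which gives a member of $\cls$. We have $k=\Theta(\sigma)$, $m=\Theta(db/\sigma)$, $2^\ell=\Theta(m)$ and $\ell=\Omega(\log d)$. By Proposition~\ref{pr:five}, the resulting families are private and satisfy
\[
\begin{array}{c|cc}
 & JK & K\\ \hline
\text{(i)} & \Omega(n) & \Omega(Nb\sigma)\\
\text{(ii)} & \Omega(n\sigma) & \Omega(db\sigma)\\
\text{(iii)} & \Omega(n\sigma\log d) & \Omega(\sigma^2)\\
\text{(iv)} & \Omega(nbd) & \Omega(\sigma)\\
\text{(v)} & \Omega(Na^{2\kappa+1}) & a^{\kappa+1}
\end{array}
\]
with absolute constants. By Proposition~\ref{pr:private}, $\toff\le JK/24$ implies $\ton\ge K/24$. The proof of that proposition used flagged costs only.
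\end{proof}

\subsection{Proof of Proposition \ref{pr:rec}}
\begin{proof}
All minima exist, since deleting a cycle never raises a cost. By monotonicity, a sum of independently chosen pieces is minimised by minimising each piece.

Consider a trajectory that begins at $\start(u)$ for some $u\in Q(M)$ and uses no transition above $M$. The transitions of $M$ cut it into stays in nodes of $M$, each beginning at the start state of its node. A stay in $u'$ that ends with $x$ being offered to $u'$ costs at least $c^{u'}_x$, and this value is attainable. Hence $\dist_M(u,r)$ is the least cost of arriving at $r$ in this way, and $\dist_M(u,E_x)$ is the least cost of having $x$ offered to $p$. This gives the formula for $c^p_x$. It also shows that $R_{q,r}(y)$ and $A_q(y,x)$ are the corresponding least costs from the moment $y$ is offered to $q$.

For \eqref{eq:up}, cut the trajectory when an input is first offered to $q$. This may be the final input $x$ itself.

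For \eqref{eq:ret}, the trajectories without transitions above $M$ contribute $R_{q,r}$. Cut any other trajectory when an input is first offered to $p$, and again after its last transition above $M$. That transition enters $p$. The three pieces are accounted for by $A_q$, $\rho_{p,p}$ and $h(r)$.

For \eqref{eq:opt}, let $M$ be the machine of $q$ and $r$. Cut when an input is first offered to $q$, and again after the last transition in or above $M$, which enters $r$. The first two pieces give $e_{\si,q}\rho_{q,r}$. If $r$ is refined, the remainder begins at $\start(r)$ and uses only machines below $r$. Cut it after its last transition in the machine that refines $r$, taking an empty piece if there is none. This gives the first term $h(r')$. Continue downwards until $\sg$ is reached.

In each case, optimal pieces conversely concatenate to a trajectory of the required kind, so equality holds.
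\end{proof}

\subsection{Proofs of Theorem \ref{th:upper} and Corollary \ref{cor}}
We use the following result \cite{as,chazelle}. Let the edges of a rooted tree with $N$ vertices carry elements of a semigroup. With $O(N)$ multiplications, one can store products such that the product along any upward path is a product of $O(\alpha(N))$ stored ones.

\begin{proof}[Proof of Theorem \ref{th:upper}]
A \emph{run} is one execution of Dijkstra's algorithm on some $\hat M$ or its reversal, possibly from an added source. It takes $O(b\sigma+b\log b)=O(\mu b\sigma)$ operations \cite{ft}. One run computes $R_{q,r}$, or the product of $A_q$ with a row or column vector.

We record where every minimum is attained. By \eqref{eq:opt}, a query then only has to find the minimising input in $e_{\si,q}\rho_{q,r}$. The plan is read off from the records.

(b) Offline, one run per machine, from the leaves upwards, gives all exit costs and all $h(q)$. Online, evaluate \eqref{eq:up} upwards from $\si$ and \eqref{eq:ret} downwards from the root. This takes $O(d)$ runs.

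(a) Perform both steps of (b) online.

(c) In addition to (b), compute all $\dist_M(u,E_x)$ with $\sigma$ runs per machine. Any $A_q$ is then available in $O(\sigma^2)$ operations. Compute $\rho_{p,p}$ for the fewer than $N$ refined nodes by \eqref{eq:ret}, from the root downwards.

Label the tree edge above each machine by $A_p$, where $p$ is the node it refines. Let $\Pi(M,M')$ be the product of the labels from $M$ up to $M'$. If $\si\in Q(M)$ and $M'$ refines $q$, then \eqref{eq:up} gives
\begin{equation}\label{eq:pi}
e_{\si,q}=\mathbf{0}\,A_{\si}\,\Pi(M,M').
\end{equation}
The quoted result costs $O(N\sigma^3)=O(n\sigma)$ operations offline. A query evaluates \eqref{eq:pi} by $O(\alpha(N))$ vector--matrix products and obtains $\rho_{q,r}$ from $O(1)$ runs.

(d) In addition to (c), tabulate $\rho_{q,r}$ for all pairs of nodes of each machine. This takes $O(b)$ runs and $O(b^2\sigma)$ further operations per machine. A query now needs no run.

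(e) Start from (d), and store the vectors \eqref{eq:pi} for which $M'$ is at distance at most one from $M$. Queries of this kind, and those with $q=\si$, take $O(\sigma)$ operations.

For $0\le j\le\log_2d$, let $W_j(M)$ be the ancestor of $M$, if any, whose distance from $M$ lies in $[2^j,2^{j+1})$ and whose distance from the root is divisible by $2^j$. Call these ancestors \emph{$j$-hubs}. Each $j$-hub is the top of a downward path of $2^j$ machines, and such paths are disjoint for different $j$-hubs. Hence there are at most $N/2^j$ of them. Store:
\begin{itemize}
\item the row vector $\mathbf{0}A_v\Pi(M,W_j(M))$ for every unrefined node $v$ of every machine $M$;
\item the column vector $\Pi(W,M')\rho_{q,r}$ for every $j$-hub $W$, every non-root $M'$ fewer than $2^{j+2}$ levels above it, the node $q$ refined by $M'$, and every $r$ in the machine of $q$.
\end{itemize}

The matrix $\Pi(M,W_j(M))$ is a product over $2^j$ edges, followed by a product up to the nearest level divisible by $2^j$. Factors of the first kind are obtained by doubling, and those of the second kind from the root downwards. There are $O(N)$ pairs $(W,M')$, and their matrices are obtained one edge at a time. Each $j$ thus needs $O(N)$ matrix products and $O(Nb)$ matrix--vector products. The total is $O(n\sigma\log d)$ operations.

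If $M'$ in \eqref{eq:pi} is at distance $\Delta\ge2$ from $M$, choose $j$ with $2^{j+1}\le\Delta<2^{j+2}$. Then $W_j(M)$ lies between $M$ and $M'$. The query multiplies one stored row vector by one stored column vector, in $O(\sigma)$ operations.

(f) Start from (d). For each of the at most $Nb$ states $v$, and each of the at most $d$ nodes $q$ in which it lies, compute $e_{v,q}$ by \eqref{eq:up} and multiply it by all $\rho_{q,r}$. This takes $O(b\sigma)$ operations per pair $(v,q)$, and $O(nbd)$ in total.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $\mu\le2$ in the first case and $\mu\le1+\kappa$ in the second, so Theorem~\ref{th:upper} gives the upper bounds. Parts (i)--(iv) of Theorem~\ref{th:lower} give the lower bounds in rows one, two, four and five. If $b=\sigma^\kappa$, take $a=\lfloor\sigma/4\rfloor\ge\sigma/5$. Then $(2\kappa+2)a^\kappa\le(4a)^\kappa\le b$, and part (v) gives row three.
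\end{proof}

\subsection{Proof of Theorem \ref{th:seth}}
In Orthogonal Vectors, one is given two sets of $\lambda$ vectors in $\{0,1\}^D$ and asks whether some vector of the first is orthogonal to some vector of the second. SETH implies that for every $\varepsilon'>0$ there is a constant $a$ such that this takes more than $O(\lambda^{2-\varepsilon'})$ time for $D=\lceil a\log\lambda\rceil$ \cite{williams}.

\begin{proof}
Consider the query of $y$ in Section~\ref{s:id}. No transition leads to a refined node, so a trajectory never descends, and the nodes above the current state remain those chosen by $y$. From an open state below the last collecting machine, input $\mathrm{skip}$ leads to the next open state. An input $x\in\{1,\dots,\sigma-2\}$ leads to the next done state if vector $x$ of the next group is orthogonal to $y$, and to a trap otherwise. From a done state, input $\mathrm{ok}$ leads to the next done state. Hence the query is feasible if and only if some stored vector is orthogonal to $y$.

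Suppose that the algorithm exists, where we may assume $\varepsilon<1$. Given an Orthogonal Vectors instance with $D=O(\log\lambda)$, put $\sigma=\lceil\lambda^\eta\rceil$ and $d=\lceil\sigma^\beta\rceil$. Choose the rational constant $\eta>0$ so small that $d\sigma=O(\sqrt\lambda)$, and that building and preprocessing a system of $d$ three-state machines takes time $O(\sqrt\lambda)$. This choice does not depend on $D$.

Use $g=\lfloor(d-1)/(D+1)\rfloor$ groups per system. Pad the depth to $d$ by placing one-node machines without transitions on top. For large $\lambda$, one system stores $\Theta(d\sigma/D)$ vectors. The first set therefore fits into $O(\lambda D/(d\sigma))$ systems, with vectors repeated if necessary. Preprocess each system and query it with every vector of the second set. Writing down a query takes time $O(d)$, so the total time is
\begin{multline*}
O\Big(\lambda^{3/2}+\frac{\lambda^2D}{d\sigma}\big((d\sigma)^{1-\varepsilon}+d\big)\Big)\\
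=O\big(\lambda^{3/2}+\lambda^{2-\eta\varepsilon}D\big).
\end{multline*}
The saving in the exponent does not depend on the constant in $D=O(\log\lambda)$, which contradicts SETH.
\end{proof}

\end{document}
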